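# Finding a Dense Subgraph in Subexponential Time

Claude

*Autonomous unpublished manuscript*

The densest $k$-subgraph problem asks for $k$ vertices that induce as much weight as possible in an $n$-vertex graph with nonnegative edge weights. Let $r=n/k\ge 2$. Greedy removal of vertices approximates the optimum within $O(r)$, and for large constant $r$ the best polynomial time ratio is $\Theta(r/\ln r)$ under the Small Set Expansion Hypothesis. We show that subexponential time lowers the exponent of $r$: for every $0<\beta<1$, ratio $O(r^{1-\beta/2})$ is achievable in time $n^{O(n^\beta)}$. For constant $r$, a randomized refinement achieves ratio $O(\sqrt{r/\ln r})$ in expected time $\exp(O(n^{1-\epsilon}))$, where $\epsilon=1/(4\ln r)$. This ratio is tight for the sum-of-squares hierarchy. For every large fixed integer $r$ and large $n$, its integrality gap is $\Theta(\sqrt{r/\ln r})$ at all degrees from $n^{1-\epsilon}$ to $\eta n$, where $\eta>0$ depends on $r$.

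## 1. INTRODUCTION

An instance of the *densest $k$-subgraph problem*, also called the maximum edge subgraph problem, consists of an integer $k$ and a graph on $n$ vertices with nonnegative edge weights. A solution is a set of $k$ vertices, and its weight is that of the subgraph it induces. We write OPT for the largest weight of a solution, and say that an algorithm has *ratio* $R$ if its solution always has weight at least $\mathrm{OPT}/R$. We are interested in the ratio as a function of $r=n/k$. Throughout, $k\ge3$ and $r\ge2$.

Asahiro, Iwama, Tamaki, and Tokuyama [AITT00] analyzed the algorithm GREEDY, which deletes a vertex of minimum weighted degree until $k$ vertices remain. They showed that its ratio is $\Theta(r)$, and about $2(r-1)$ when $r\ge3$ and $k$ is large. Semidefinite programming gives a ratio of about $r$ [FS97], and slightly less for constant $r$ [FL01]. Ghoshal and Lee [GL22] obtained ratio $O(r/\ln r)$ in time $n^{\mathrm{poly}(r)}$. They also proved that, under the Small Set Expansion Hypothesis [RS10], this is the best order achievable in polynomial time. Another line of work bounds the ratio by a power of $n$ [FKP01, BCC+10]. In particular, Bhaskara *et al.* [BCC+10] obtain $O(n^{1/4+\delta})$ in polynomial time and $O(n^{1/4-\delta})$ in time $\exp(n^{O(\delta)})$. These bounds do not improve on GREEDY when $r=n^{o(1)}$.

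For constant $r$, therefore, the general guarantees are essentially linear in $r$, while exhaustive search takes exponential time. We ask what can be achieved in between. Our algorithm guesses a target density and proceeds, in outline, as follows.

1. Set aside the vertices of high degree.
2. Follow a random walk from each vertex, and run GREEDY on the small sets where the walk is concentrated. Set aside any dense piece found, and repeat.
3. If many vertices have been set aside, build a solution from them. Otherwise, also try every short sequence of *seed* vertices, and use the seeds to estimate the weight joining each vertex to the optimal solution.

**THEOREM 1.** *Let $r=n/k\ge2$ and $\epsilon=1/(4\ln r)$. The densest $k$-subgraph problem has*

(a) *for every $0<\beta<1$, a deterministic algorithm with ratio $O(r^{1-\beta/2})$ and running time $n^{O(n^\beta)}$;*

(b) *a randomized algorithm with ratio $O(\sqrt{r/\ln r})$ and expected running time $\exp(O(r^4n^{1-\epsilon}))$.*

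The implied constants are absolute. Weights are rational, and all running times omit a factor polynomial in the input length.

For example, ratio $O(r^{3/4})$ takes time $n^{O(\sqrt n)}$. More generally, for $1/2<c<1$ and large constant $r$, ratio $O(r^c)$ is achievable in subexponential time, although it is hard for polynomial time under the Small Set Expansion Hypothesis. The main interest of the theorem is in the range $r=n^{o(1)}$. When $r$ is a power of $n$, the bounds of [BCC+10] may be better.

The ratio in (b) is the square root of the polynomial time threshold of [GL22]. Our second result shows that the sum-of-squares (Lasserre) hierarchy reaches this ratio at sublinear degree, and cannot improve its order before linear degree.

**THEOREM 2.** *For every sufficiently large integer $r$ there is an $\eta>0$ with the following property. If $k$ is sufficiently large, $n=rk$, and $n^{1-\epsilon}\le d\le\eta n$, then the worst case integrality gap of the degree-$d$ sum-of-squares relaxation is $\Theta(\sqrt{r/\ln r})$, with absolute implied constants.*

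The closest earlier algorithms are those of Arora, Barak, and Steurer [ABS15] and Steurer [Ste10] for small set expansion. We take from them the dichotomy behind Steps 2 and 3: either a random walk finds a small set that expands poorly, or there are few large eigenvalues and enumeration succeeds (see also Kolla [Kol11]). Steurer treats expansion close to 1, which is the relevant range here, and for regular graphs his methods should already give some exponent of $r$ below 1. What is new, to our knowledge, is the treatment of arbitrary degrees and weights, the exponent $1-\beta/2$, and the tight threshold. The last requires a rounding step that overlays many small sets, none of which need be dense.

Our lower bound examples adapt the constraint–variable graphs of Bhaskara *et al.* [BCG+12], who obtained arbitrarily large constant gaps at linear degree. We choose the code so that the gap is optimal in terms of $r$. A similar square root arises from pairwise independent codes in Chan's work on two-prover games [Cha16]. Theorem 2 is a lower bound for the hierarchy and not for all algorithms. We also do not know whether the exponent $1-\beta/2$ is optimal for intermediate $\beta$.

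Section 2 fixes notation. Section 3 gives the examples for the lower bound in Theorem 2. Section 4 proves Theorem 1(a). Section 5 sharpens that argument to prove Theorem 1(b) and the upper bound in Theorem 2.

## 2. DEFINITIONS

We identify a graph on $V$ with its symmetric weight matrix $W$, whose diagonal is zero. For $X,Y\subseteq V$, let $W(X,Y)=\sum_{u\in X,v\in Y}W_{uv}$. The weight of $X$ is $w(X)=W(X,X)/2$, and the *degree* of $u$ is $W(u,V)$. We write $W[X]$ for the principal submatrix on $X$, $1_X$ for the indicator vector of $X$, $e_v$ for $1_{\{v\}}$, and $x_+$ for $\max(x,0)$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

All our solutions are produced by the following procedure.

**LEMMA 3.** *There is a polynomial time procedure* COMPLETE *that, given a nonempty $X\subseteq V$, returns a solution of weight at least*

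$$\frac{\max_{|Y|\le k}W(X,Y)}{10\lceil |X|/k\rceil}.$$

*Proof.* Split $X$ into $\lceil |X|/k\rceil$ parts of size at most $k$. For each part $X'$, let $Y'$ consist of the $k$ vertices $u$ with the largest $W(u,X')$. Then $w(X'\cup Y')\ge W(X',Y)/2$ whenever $|Y|\le k$. Apply GREEDY to $X'\cup Y'$. A deletion from a $j$-vertex graph retains at least a fraction $1-2/j$ of the weight, so the whole run retains at least $k(k-1)/(2k(2k-1))\ge1/5$. Return the best solution over all parts. ∎

For $\lambda>0$, a *$\lambda$-witness* is a set $X$ with $|X|\le2k$ such that $W(X,Y)\ge\lambda k$ for some $Y$ with $|Y|\le k$. Witnesses can be recognized in polynomial time, and COMPLETE turns one into a solution of weight at least $\lambda k/20$.

A *pseudoexpectation of degree $d$* is a linear functional $\tilde E$ on the polynomials of degree at most $d$ in variables $x_v$, $v\in V$, taken modulo $x_v^2=x_v$, such that

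- $\tilde E[1]=1$;
- $\tilde E[p^2]\ge0$ whenever $\deg p\le d/2$;
- $\tilde E[p\,(\sum_vx_v-k)]=0$ whenever $\deg p<d$.

Its *value* is $\tilde E[x^TWx]/2$. The degree-$d$ *sum-of-squares relaxation* maximizes this value. Its *integrality gap* on an instance with $\mathrm{OPT}>0$ is that maximum divided by OPT.

## 3. LOWER BOUND EXAMPLES

In this section we prove the lower bound in Theorem 2. The integer $r$ is fixed and large, and $k$ tends to infinity.

For an integer $h\ge2$, let $L$ be the power of two with $h\le L<2h$, and put

$$q=2^h,\qquad K=qL,\qquad Q=qK.$$

Choose the largest $h$ with $Q\le r$. Then $Q>r/8$, and hence $q=\Theta(\sqrt{r/\ln r})$.

Let $\Omega=\mathbb F_2^h$, and let $\pi:\mathbb F_K\to\Omega$ be a surjective $\mathbb F_2$-linear map. Consider the code

$$C=\{(\pi(\alpha\theta)+\omega)_{\alpha\in\mathbb F_K}:\ \theta\in\mathbb F_K,\ \omega\in\Omega\}\subseteq\Omega^K .$$

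It has $Q$ words. Any two coordinates of a random word are independent and uniform, since their difference is a uniform function of $\theta$ alone. Consequently, every nonzero word of the dual code $C^\perp$, taken over $\mathbb F_2$, is nonzero in at least three of its $K$ coordinates.

Put $\Delta=q(QK)^2$, $N=\lfloor k/(2\Delta)\rfloor$, and $M=\Delta N$, so that $2M\le k\le3M$. We form a random system of $M$ constraints on variables $y_1,\dots,y_N\in\Omega$. Choose indices $i(j,p)\in[N]$, for $j\in[M]$ and $p\in[K]$, and shifts $b_j\in\Omega^K$, all independently and uniformly. Constraint $j$ requires

$$(y_{i(j,1)},\dots,y_{i(j,K)})\in C+b_j .$$

The graph has three kinds of vertices.

1. There is a *left* vertex $(j,c)$ for each $j\in[M]$ and $c\in C+b_j$.
2. There are $\Delta$ *right* vertices for each pair $(i,\omega)\in[N]\times\Omega$, called its copies.
3. Isolated vertices bring the total to $n=rk$. Since $M(Q+q)\le2Mr$, there are at least $k-2M$ of them.

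The weight between $(j,c)$ and a copy of $(i,\omega)$ is the number of $p$ with $i(j,p)=i$ and $c_p=\omega$. There are no other edges.

**LEMMA 4.** *With probability tending to 1, $\mathrm{OPT}\le26\Delta ML$.*

*Proof.* For $Y\subseteq[N]\times\Omega$, let $Z_Y(j,c)$ be the number of $p$ with $(i(j,p),c_p)\in Y$. A solution has at most $3M$ vertices on each side. Once its left vertices are fixed, a best choice of $3M$ right vertices consists of all copies of some $3N$ pairs. Hence

$$\mathrm{OPT}\le\Delta\max_{|Y|=3N}\Big(3M\cdot8L+\sum_{j}\sum_{c\in C+b_j}(Z_Y(j,c)-8L)_+\Big).\tag{1}$$

Fix $Y$. For each $c\in C$, the variable $Z_Y(j,c+b_j)$ is binomial with parameters $K$ and $3/q$. Since $x_+\le2^x$ and $Q\le2^{3L}$, the inner sum in (1) has expectation at most

$$Q\,2^{-8L}(1+3/q)^K\le2^{-5L}e^{3L}\le1 .$$

The $M$ inner sums are independent and lie in $[0,QK]$. By Hoeffding's inequality, their total exceeds $2M$ with probability at most $\exp(-2M/(QK)^2)=e^{-2qN}$. A union bound over the at most $2^{qN}$ sets $Y$ finishes the proof. ∎

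The next lemma follows the method of Grigoriev [Gri01], Schoenebeck [Sch08], and Tulsiani [Tul09].

**LEMMA 5.** *There is an $\eta>0$, depending only on $r$, such that with probability tending to 1 the graph has a pseudoexpectation of degree at least $\eta n$ and value $\Delta MK$.*

*Proof.* Fix $s\le N/K$ constraints and read their $Ks$ positions in order. Call a position a *repeat* if its index has appeared earlier. The probability of at least $5s/4$ repeats is at most $2^{Ks}(Ks/N)^{5s/4}$. Summing over all sets of $s$ constraints gives at most

$$\big(B(s/N)^{1/4}\big)^s,\qquad B=e\Delta2^KK^{5/4}.$$

Let $\gamma=(2B)^{-4}$. For $s\le\gamma N$ this bound is at most $2^{-s}$, and for fixed $s$ it tends to zero. We may therefore assume that any $s$ constraints, $1\le s\le\gamma N$, have fewer than $5s/4$ repeats. At most $5s/2$ of their positions then carry an index that occurs more than once among them.

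A *derivation* is a tuple $u=(u_1,\dots,u_M)$ of words of $C^\perp$. Its size $|u|$ is the number of nonzero words. Define $\xi(u)\in\Omega^N$ and a sign $\sigma(u)$ by

$$\xi(u)_i=\sum_{(j,p):\,i(j,p)=i}u_{j,p},\qquad \sigma(u)=(-1)^{\sum_j\langle u_j,b_j\rangle}.$$

Write $|\xi|$ for the number of nonzero coordinates of $\xi\in\Omega^N$. Each nonzero word occupies at least three positions, so

$$|\xi(u)|\ge|u|/2\qquad\text{whenever }|u|\le\gamma N.\tag{2}$$

Call $u$ *short* if $|u|\le\gamma N/2$. By (2), distinct short derivations have distinct vectors $\xi(u)$.

The characters $\chi_\xi(y)=(-1)^{\langle\xi,y\rangle}$ form a basis of the real functions on $\Omega^N$. The *order* of a function is the largest $|\xi|$ in its expansion. Define a linear functional $\mathcal L$ by setting $\mathcal L\chi_\xi=\sigma(u)$ if $\xi=\xi(u)$ for a short $u$, and $\mathcal L\chi_\xi=0$ otherwise.

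Let $D=\gamma N/8$. By (2), a short derivation with $|\xi(u)|\le D$ has size at most $\gamma N/4$, so the sum of two such derivations is short. It follows that

$$\mathcal L\chi_{\xi+\xi'}=\mathcal L\chi_\xi\cdot\mathcal L\chi_{\xi'}\quad\text{if }\mathcal L\chi_\xi\ne0\text{ and }|\xi|,|\xi'|,|\xi+\xi'|\le D.\tag{3}$$

Indeed, if either $\xi'$ or $\xi+\xi'$ has a short derivation, then so does the other, and the signs multiply.

By (3), the relation $\mathcal L\chi_{\xi+\xi'}\ne0$ is an equivalence on the vectors with $|\xi|\le D/2$. Within the class of $\xi_0$ we have $\mathcal L\chi_{\xi+\xi'}=\mathcal L\chi_{\xi+\xi_0}\,\mathcal L\chi_{\xi'+\xi_0}$. The matrix $(\mathcal L\chi_{\xi+\xi'})$ is thus block diagonal with positive semidefinite blocks, and $\mathcal L(f^2)\ge0$ for every $f$ of order at most $D/2$.

The indicator $I_j$ of constraint $j$ is the average of $\sigma(u)\chi_{\xi(u)}$ over the derivations that vanish outside $j$. So (3) also gives $\mathcal L(I_jf)=\mathcal Lf$ for every $f$ of order at most $D-K$.

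Now substitute a 0–1 function of $y$ for each $x_v$. For a left vertex $(j,c)$, use the indicator that $y_{i(j,p)}=c_p$ for all $p$. For a copy of $(i,\omega)$, use the indicator that $y_i=\omega$. Use the constant 1 for $k-2M$ isolated vertices and 0 for the others. These functions have order at most $K$, and they satisfy

$$\sum_vx_v-k=\sum_j(I_j-1),\qquad \tfrac12x^TWx=\Delta K\sum_jI_j .$$

Substituting and then applying $\mathcal L$ therefore gives a pseudoexpectation of degree $\lfloor D/K\rfloor$ and value $\Delta MK$. This degree is linear in $n$. ∎

The two lemmas give an integrality gap of at least $K/(26L)=q/26$, which proves the lower bound in Theorem 2.

We remark that the examples also bear on arbitrary algorithms. An assignment satisfying half of the constraints gives a solution of weight at least $\Delta MK/2$. An algorithm with ratio below $q/52$ and time $2^{o(n)}$ would thus certify, in time $2^{o(N)}$ and for almost all of our systems, that no such assignment exists. We know of no algorithm that does this.

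## 4. UPPER BOUND

We first explain where the square root comes from. Suppose that we aim at a solution of weight about $\lambda k$. If many vertices have degree above $r\lambda$, such a solution is easy to find. The same holds if GREEDY finds many small subgraphs of minimum degree above $\lambda$. When both kinds of vertices are gone, the deletion order of GREEDY orients the edges of each small set examined, with out-weights at most $\lambda$ and in-weights at most $r\lambda$. The weight matrix of such a set has norm at most $2\lambda\sqrt r$. We will show that this local bound makes a small sample of the optimal solution informative.

Fix $\lambda>0$ and parameters $1<m\le n$ and $0<\mu\le1/2$. Let $H$ be the set of vertices of degree greater than $r\lambda$. For $U\subseteq V\setminus H$, put

$$P=W[U]/(r\lambda).$$

This matrix is symmetric and nonnegative, with row sums at most 1. For $v\in U$, let

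$$T_i(v)=\{u\in U:\ (P^ie_v)_u>1/m\}.$$

The *windows* of $U$ are the sets $T_{i-1}(v)\cup T_i(v)$, for $v\in U$ and $1\le i\le n$. Each has at most $2m$ vertices, and all can be computed in polynomial time. We call $U$ *flat* if $\|P[T]\|\le\mu$ for every window $T$.

Let $t$ be the least positive integer with $\mu^{2t}\le1/m$. Then $t\le n$ and

$$\mu^{-2t}\le m\mu^{-2}.\tag{4}$$

The truncation in the next proof is familiar from spectral profile bounds on random walks [GMT06].

**LEMMA 6.** *If $U$ is flat, then $\|P^te_v\|^2\le4/m$ for every $v\in U$.*

*Proof.* Let $p_i=P^ie_v$, and let $g_i=(p_i-1/m)_+$ coordinatewise. Since the row sums of $P$ are at most 1, we have $p_i\le Pg_{i-1}+1/m$, and hence $0\le g_i\le Pg_{i-1}$. Both $g_{i-1}$ and $g_i$ are supported on the window $T=T_{i-1}(v)\cup T_i(v)$. Thus $\|g_i\|\le\|P[T]\|\,\|g_{i-1}\|$, and $\|g_t\|\le\mu^t\le m^{-1/2}$.

The entries of $p_t-g_t$ lie in $[0,1/m]$ and sum to at most 1, so its norm is also at most $m^{-1/2}$. ∎

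Given a rational accuracy parameter $\rho>0$, we use

$$s=\lceil4(k/m)\rho^{-2t}\rceil\tag{5}$$

seeds. The sampling step below is Maurey's argument, which Barman [Bar15] also applied to dense subgraphs. We apply it after filtering out the small eigenvalues.

**LEMMA 7.** *If $U$ is flat, one can list in time $n^{O(s)}$ sets of size at most $k$ with the following property. For every $S\subseteq U$ with $1\le|S|\le k$, some listed set $X$ satisfies*

$$W(X,S)\ge W(S,S)-4\rho r\lambda k.$$

*Proof.* Let $\Phi=P^{2t+1}(P^{2t}+\rho^{2t}I)^{-1}$. Consider an eigenvector of $P$ whose eigenvalue has absolute value $\rho\theta$. The corresponding eigenvalues of $P-\Phi$ and $\Phi$ have absolute values

$$\frac{\rho\theta}{1+\theta^{2t}}\le\rho\qquad\text{and}\qquad\frac{\rho\theta^{2t+1}}{1+\theta^{2t}}\le\rho\theta^t .$$

Therefore $\|P-\Phi\|\le\rho$ and, by Lemma 6,

$$\|\Phi e_v\|^2\le\rho^{2-2t}\|P^te_v\|^2\le4\rho^{2-2t}/m .$$

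For every sequence $(v_1,\dots,v_s)\in U^s$, list a set $X\subseteq U$ of size at most $k$ that maximizes $1_X^T\sum_j\Phi e_{v_j}$.

Given $S$, draw the $v_j$ independently and uniformly from $S$, and put $y=(|S|/s)\sum_j\Phi e_{v_j}$. The mean of $y$ is $\Phi1_S$, and

$$E\|y-\Phi1_S\|^2\le\frac{k^2}{s}\cdot\frac{4\rho^{2-2t}}m\le\rho^2k .$$

Some sequence therefore has $\|y-P1_S\|\le2\rho\sqrt k$. The set $X$ listed for it satisfies

$$1_X^TP1_S\ge1_X^Ty-2\rho k\ge1_S^Ty-2\rho k\ge1_S^TP1_S-4\rho k .$$

Multiplying by $r\lambda$ proves the lemma. ∎

For a positive integer $b$, an *$(m,\mu,b)$-cleaner* is a procedure that, given a rational $\lambda>0$, returns either a $\lambda$-witness or a flat set $U$ with $|V\setminus U|\le bk$.

**PROPOSITION 8.** *With $O(\log k)$ calls to an $(m,\mu,b)$-cleaner and additional time $n^{O(s)}$, one can achieve ratio $O(b+\rho r)$.*

*Proof.* Let $w_0$ be the largest edge weight, which we may assume positive. Since $w_0\le\mathrm{OPT}\le k^2w_0$, we can try $O(\log k)$ values of $\lambda$, one of which satisfies

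$$\mathrm{OPT}/2<8\rho r\lambda k\le\mathrm{OPT}.$$

For each value, run the cleaner. Apply COMPLETE to the witness if one is returned. Otherwise apply it to $V\setminus U$ and to every set listed by Lemma 7, skipping empty sets. Output the best solution found.

Consider the value of $\lambda$ singled out above. A witness gives weight at least $\lambda k/20\ge\mathrm{OPT}/(320\rho r)$. Suppose instead that $U$ is returned. Let $S^*$ be an optimal solution, and let $S=S^*\cap U$.

If $w(S)<\mathrm{OPT}/2$, then $W(V\setminus U,S^*)\ge\mathrm{OPT}/2$, and Lemma 3 gives weight at least $\mathrm{OPT}/(20b)$. Otherwise $W(S,S)\ge\mathrm{OPT}$, so some listed $X$ has $W(X,S)\ge\mathrm{OPT}/2$. This gives weight at least $\mathrm{OPT}/20$. ∎

It remains to construct a cleaner. Call a nonempty set $Z$ a *core* if $W(u,Z)>\lambda$ for every $u\in Z$. Given $T\subseteq V\setminus H$, run GREEDY on $T$ until no vertex is left. If the minimum degree ever exceeds $\lambda$, the current set is a core. Otherwise we say that $T$ is *peelable*.

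For a peelable $T$, define a matrix $F$ on $T$ by setting $F_{uv}=W_{uv}/\lambda$ if $u$ is deleted before $v$, and $F_{uv}=0$ otherwise. Its row sums are at most 1, its column sums are at most $r$, and

$$W[T]=\lambda(F+F^T).\tag{6}$$

**LEMMA 9.** *For $r\ge16$, there is a deterministic polynomial time $(k/2,\,2/\sqrt r,\,2)$-cleaner.*

*Proof.* If $|H|\ge k$, let $X$ consist of $k$ vertices of $H$. A random $k$-set $Y$ has $E\,W(X,Y)\ge(k/n)\,kr\lambda=\lambda k$, so $X$ is a witness.

Otherwise start with $U=V\setminus H$. As long as GREEDY finds a core in some window of $U$, remove that core from $U$ and recompute the windows. The cores are disjoint, and each has at most $k$ vertices. If their union $X$ reaches size $k$, stop. Then $|X|\le2k$ and $W(X,Y)\ge\lambda k$ for every $k$-subset $Y$ of $X$, so $X$ is a witness.

If this never happens, we end with $|V\setminus U|\le2k$ and with every window peelable. For the matrix $F$ of a window $T$ and any vector $f$, the Cauchy–Schwarz inequality gives

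$$\|Ff\|^2\le\sum_{u,v}F_{uv}f_v^2\le r\|f\|^2 .$$

By (6), $\|P[T]\|\le2/\sqrt r$, so $U$ is flat. ∎

The bound on the norm in terms of an orientation is classical; see Hayes [Hay06].

*Proof of Theorem* 1(a). For $r<16$, GREEDY has constant ratio. For $r\ge16$, use the cleaner of Lemma 9, and let $\rho$ be the power of two with $\mu^\beta\le\rho<2\mu^\beta$. Then $\rho r\le4r^{1-\beta/2}$. By (4),

$$\rho^{-2t}\le(m\mu^{-2})^\beta=(n/8)^\beta,$$

so $s\le\lceil8n^\beta\rceil$. The claim follows from Proposition 8. ∎

## 5. TIGHT UPPER BOUND

Cores alone cannot account for the factor $\sqrt{\ln r}$. An unweighted tree of maximum degree $r$ has no core for $\lambda=1$, yet its norm is at least $\sqrt r$. On the other hand, when many such trees overlap, some vertices receive much more than the average weight from a random set. We now give a cleaner that uses these fluctuations.

Assume that $r\ge e^9$ and $n\ge576r^4$, and put

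$$m=\sqrt n,\qquad a=\lfloor(\ln r)/9\rfloor,\qquad\kappa=\lceil r^{1/3}\rceil .$$

Thus $a\ge1$ and $\kappa\ge e^{3a}$. For $A\subseteq V$, let $c_u(A)=\min(1,W(u,A)/\lambda)$. Call $A$ *heavy* if

$$\sum_{u\in V\setminus H}c_u(A)^4>\frac{192\,r|A|}{a^3}.$$

The next two lemmas show that the absence of heavy sets improves the local norm, and that many heavy sets yield a witness. The first is an interpolation argument of Marcinkiewicz type.

**LEMMA 10.** *If a window $T$ is peelable and has no heavy subset, then $\|P[T]\|\le7/\sqrt{ra}$.*

*Proof.* For $A\subseteq T$ we have $(F1_A)_u\le c_u(A)$. Hence

$$\|F1_A\|_4\le(192r|A|/a^3)^{1/4},\qquad\|F1_A\|_1\le r|A| .$$

Hölder's inequality gives $\langle y,y'\rangle\le\|y\|_4\|y'\|_{4/3}\le\|y\|_4\|y'\|_4^{1/3}\|y'\|_1^{2/3}$. Since $192^{1/3}<6$, all $A,A'\subseteq T$ satisfy

$$\langle F1_A,F1_{A'}\rangle\le\frac{6r}a\,|A|^{1/4}|A'|^{3/4}.\tag{7}$$

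As $F$ is nonnegative, its norm is attained at a nonnegative vector $f$. Write $f=\int_0^\infty1_{A_x}\,dx$, where $A_x=\{u:f_u>x\}$. By (7) and the weighted inequality of arithmetic and geometric means,

$$\begin{aligned}
\|Ff\|^2&\le\frac{12r}a\iint_{0<x<y}|A_x|^{1/4}|A_y|^{3/4}\,dx\,dy\\
&\le\frac{12r}a\iint_{0<x<y}\Big(\tfrac14(x/y)^{3/2}|A_x|+\tfrac34(y/x)^{1/2}|A_y|\Big)\,dx\,dy\\
&=\frac{12r}a\int_0^\infty2x|A_x|\,dx=\frac{12r}a\|f\|^2 .
\end{aligned}$$

The lemma follows from (6), because $2\sqrt{12}<7$. ∎

**LEMMA 11.** *Let $A_1,\dots,A_\ell$ be disjoint heavy sets, each of size at most $2\sqrt n$, with total size between $\kappa k$ and $\kappa k+2\sqrt n$. Select each independently with probability $1/\kappa$. The union $X$ of the selected sets is a $\lambda$-witness with probability at least $1/(2r)$.*

*Proof.* For $u\in V\setminus H$, put

$$\phi_{iu}=(e^{a\,c_u(A_i)}-1)/\kappa\in[0,1],\qquad\phi_u=\sum_i\phi_{iu}.$$

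Since $e^z-1\ge z^4/24$ for $z\ge0$, heaviness gives

$$\sum_u\phi_u\ge\frac{a^4}{24\kappa}\cdot\frac{192\,r\kappa k}{a^3}=8an .$$

On the other hand, $\sum_ic_u(A_i)\le r$ and $e^z-1\le ze^z$, so $\phi_u\le ae^ar/\kappa\le ar\,e^{-2a}$. Call $u$ *good* if $\phi_u\ge4a$. The other vertices contribute at most $4an$ to the sum, so there are at least $4ke^{2a}$ good vertices.

Fix a good $u$, and let $Z_j$ be the sum of $c_u(A_i)$ over the selected indices $i\le j$. The sequence

$$e^{aZ_j}\Big/\prod_{i\le j}(1+\phi_{iu})$$

is a martingale of mean 1. Stop it when $Z_j$ first reaches 1, or at $j=\ell$ if that never happens. In the first case $Z_j\le2$, so the stopped value is at most $e^{2a}$. In the second case, since $1+z\ge e^{z/2}$ on $[0,1]$, the value is at most $e^{a-\phi_u/2}\le e^{-a}\le1/2$. Therefore

$$\Pr[W(u,X)\ge\lambda]\ge\Pr[Z_\ell\ge1]\ge e^{-2a}/2 .$$

The number of vertices with $W(u,X)\ge\lambda$ thus has expectation at least $2k$. It never exceeds $n$, so it is at least $k$ with probability at least $k/n=1/r$.

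Finally, $|X|$ has mean at most $k+2\sqrt n\le3k/2$ and variance at most $2\sqrt n\cdot3k/2$. By Chebyshev's inequality,

$$\Pr[|X|>2k]\le12\sqrt n/k=12r/\sqrt n\le1/(2r).$$

Subtracting this probability proves the lemma. ∎

**LEMMA 12.** *If $r\ge e^9$ and $n\ge576r^4$, there is a randomized $(\sqrt n,\,7/\sqrt{ra},\,\kappa+2)$-cleaner whose output is always correct and whose expected time is $2^{O(\sqrt n)}$.*

*Proof.* Treat $H$ and the cores as in Lemma 9. This is valid because windows have at most $2\sqrt n\le k$ vertices. In addition, search all subsets of each window for a heavy set. Whenever one is found, remove it from $U$ and recompute the windows.

If the removed heavy sets reach total size $\kappa k$, repeat the experiment of Lemma 11 until it produces a witness. The expected number of trials is at most $2r$.

If no witness is returned, we end with $|V\setminus U|\le(\kappa+2)k$. Every window is then peelable and has no heavy subset, so $U$ is flat by Lemma 10. ∎

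*Proof of Theorem* 1(b). For $r<e^9$ use GREEDY, and for $n<576r^4$ use exhaustive search. Otherwise use the cleaner of Lemma 12, and let $\rho$ be the power of two with $2\mu\le\rho<4\mu$. Then

$$b+\rho r=O(r^{1/3}+\sqrt{r/a})=O(\sqrt{r/\ln r}).\tag{8}$$

Since $\mu^{-2}\le r^2$, we have $r^{2t}\ge\sqrt n$, that is, $t\ge\epsilon\ln n$. By (4) and (5),

$$s\le4k\mu^{-2}4^{-t}+1\le4r\,n^{1-4\epsilon/3}+1 .\tag{9}$$

As $\ln n\le(3/\epsilon)n^{\epsilon/3}$, we obtain $n^{O(s)}=\exp(O(r\ln r\cdot n^{1-\epsilon}))$. This bound also covers the time of the cleaner, and Proposition 8 completes the proof. ∎

The same cleaner bounds the integrality gap. We replace the seeds by the conditioning argument of Barak, Raghavendra, and Steurer [BRS11] and Raghavendra and Tan [RT12].

*Proof of the upper bound in Theorem* 2. Keep the parameters of the last proof, and put $\lambda=21\,\mathrm{OPT}/k$. No $\lambda$-witness exists, so Lemma 12 gives a flat set $U$ with $|V\setminus U|\le bk$.

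Let $\Pi$ be the projection onto the eigenvectors of $P$ with eigenvalue greater than $\rho$. By Lemma 6,

$$\operatorname{rank}\Pi\le\rho^{-2t}\operatorname{tr}P^{2t}\le4(n/m)\rho^{-2t}\le rs .$$

Put $\ell=\lceil r^2s/\rho^2\rceil$. By (9), $2\ell+4\le n^{1-\epsilon}\le d$ for large $n$. Let $\tilde E$ be a pseudoexpectation of degree $d$.

Write $z=\tilde E[x]$ and $\Sigma=\tilde E[xx^T]-zz^T$ for the mean and covariance of a pseudoexpectation. The matrix $\Sigma$ is positive semidefinite with trace at most $k$. The vector $z$ lies in $[0,1]^V$ and has sum $k$, so it is a convex combination of indicators of $k$-sets. Lemma 3 therefore gives

$$z^TWz\le10\,\mathrm{OPT},\qquad1_{V\setminus U}^TWz\le10b\,\mathrm{OPT}.\tag{10}$$

Also $\tilde E[x_ux_v]\le z_v$, because $x_v(1-x_u)$ equals its own square. Hence the pairs with an endpoint outside $U$ contribute at most $20b\,\mathrm{OPT}$ to $\tilde E[x^TWx]$.

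To *condition on* $x_v$, replace $\tilde E$ by $p\mapsto\tilde E[x_vp]/z_v$ with probability $z_v$, and by $p\mapsto\tilde E[(1-x_v)p]/(1-z_v)$ otherwise. The result is a pseudoexpectation whose degree is smaller by 2. On average, the moments of degree at most 2 are preserved, and $\Sigma_{uu}$ decreases by $\Sigma_{uv}^2/\Sigma_{vv}\ge\Sigma_{uv}^2$. (If $\Sigma_{vv}=0$, both the decrease and $\Sigma_{uv}$ are zero.)

Conditioning on a uniformly random variable thus lowers the expected trace by at least $\|\Sigma\|_F^2/n$. Among the first $\ell$ stages of this process there is therefore one at which $E\|\Sigma\|_F^2\le nk/\ell$. Since $P\preceq\rho I+\Pi$, at that stage

$$E\operatorname{tr}(P\,\Sigma[U])\le\rho k+\sqrt{rs\cdot nk/\ell}\le2\rho k .$$

Applying the first bound of (10) to the conditioned means, we conclude that the original pseudoexpectation satisfies

$$\tilde E[x^TWx]\le20b\,\mathrm{OPT}+10\,\mathrm{OPT}+2\rho r\lambda k=O(b+\rho r)\,\mathrm{OPT}.$$

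By (8), the integrality gap is $O(\sqrt{r/\ln r})$. ∎
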